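# The Exact Minimax Accuracy of Expected Shortfall Estimation under Geometric Mixing

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We determine how accurately the expected shortfall can be estimated, at high confidence, from $n$ stationary losses whose $\alpha$-mixing coefficients are at most $C\rho^k$. We assume slightly more than two moments, a density bounded below near the value at risk, and an asymptotic variance at most $\sigma^2$, in a class rich enough for that variance to be reached. Let the error probability $\delta$ tend to zero, and let $s$ be the limit of $\log(1/\delta)\log_2 n/\{n\log(1/\rho)\}$. For $s<1/2$ the minimax error is asymptotic to $\sigma\{2\log(1/\delta)/n^*\}^{1/2}$, where the effective sample size $n^*$ is $(1-s)n$ for $s\le 1/4$ and $8s(1-s)(1-2s)n$ for $1/4\le s<1/2$. For $s>1/2$ the minimax error does not tend to zero. The optimum is attained by a robust combination of block estimates that uses $\sigma$, $\rho$ and $\delta$. When $s<1/2$ and $\log(1/\delta)\gg n/\log^2 n$, every estimator that ignores the time order of the data, including the sample and kernel estimators, is worse by an unbounded factor.

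Key Words: Effective sample size; Error exponent; Expected shortfall; Minimax estimation; Weak dependence.

## 1. INTRODUCTION

Let $\{Y_t\}$ be a stationary series of losses with a continuous marginal distribution $F$, and fix $p\in(0,1)$. The value at risk $\nu_p$ is the $(1-p)$-th quantile of $F$. The expected shortfall (ES) is

$$\mu_p=E(Y_t\mid Y_t>\nu_p)=\min_v\{v+p^{-1}E(Y_t-v)_+\},\tag{1}$$

and the minimum is attained at $\nu_p$ (Rockafellar and Uryasev, 2002). Financial losses are serially dependent, and a standard way to allow for this without a model is to assume geometric $\alpha$-mixing.

Under that assumption Chen (2004) asked whether the sample ES can be improved. He examined the kernel estimator of Scaillet (2004) and proposed a version with two bandwidths, aiming at a second order gain. The published paper (Chen, 2008) concludes that smoothing does not improve accuracy. This leaves the underlying question open: what accuracy can any estimator guarantee under geometric mixing, and which estimator delivers it?

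For independent data, guarantees that hold with probability $1-\delta$ are well understood. Catoni (2012) showed that a mean can be estimated within about $\sigma\{2\log(1/\delta)/n\}^{1/2}$ given only a variance. Devroye, Lerasle, Lugosi and Oliveira (2016) showed that bounds of this order persist until $\log(1/\delta)$ is of order $n$, and van Parys and Zwart (2026) study the optimal error exponents. Bartl and Eckstein (2024) give sub-Gaussian bounds for ES.

Less is known under dependence. Bryc and Dembo (1996) showed that geometric mixing does not imply a large deviation principle. Merlevède, Peligrad and Rio (2009) proved Bernstein inequalities for bounded sums with extra factors $\log n\log\log n$ or $\log^2n$, and Adamczak (2008) showed that the variance-sensitive form needs a logarithm even for Markov chains. Mulumudi, Manupriya, Aminian and Raj (2026) obtain rates for ES under $\beta$-mixing, with a logarithmic loss of sample size. Lovas and Tukora (2026) show that median-of-means estimators have error probabilities smaller than any power of $n$ under geometric $\alpha$-mixing. These results do not identify the best guarantee over all estimators.

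In this paper we find that guarantee, including its constant. Dependence costs nothing beyond the usual long-run variance as long as $\log(1/\delta)=o(n/\log n)$. At the scale $n/\log n$ it removes an explicit fraction of the sample, and past an explicit threshold it makes consistent estimation impossible. We also show that near this scale no function of the empirical distribution has even the right rate. A first order improvement on the sample ES is therefore available, but it requires the time order of the data.

The estimator builds on the robust merging of asymptotically normal block estimates (Minsker, 2019) and on the link between confidence limits and two-point tests (Huber, 1968). The upper bound refines the dyadic deletion of gaps used by Merlevède et al. (2009). The lower bound uses a process defined by a signed sum over tilings, in the spirit of the extremal measure of Shearer (1985).

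Section 2 defines the estimators and Section 3 gives the main results. Section 4 discusses tuning and scope. The proofs are in the appendix.

## 2. NONPARAMETRIC ESTIMATORS

The sample ES from $m$ observations is the empirical version of (1),

$$\hat\mu_{p,m}=\min_v\Big\{v+(mp)^{-1}\sum_{t=1}^m(Y_t-v)_+\Big\}.\tag{2}$$

We call an estimator *symmetric* if it is unchanged when the observations are permuted. The sample ES is symmetric. So are its trimmed versions, and so are the kernel estimators of Scaillet (2004) and Chen (2004) whenever the bandwidths depend on the data only through the order statistics.

Our estimator is not symmetric. Let $\rho$ be the mixing rate and $\sigma^2$ the variance bound specified in Section 3, and write

$$\kappa=\log(1/\rho),\qquad L=\log_2n.$$

For $d\ge0$ define

$$H_d(w)=\frac{w^2}{1+dw^2},\qquad j(d)=\min_y\tfrac12\{H_d(1-y)+H_d(1+y)\}.\tag{3}$$

The function $H_d$ is the loss of Geman and McClure (1987). Lemma 2 shows that

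$$j(d)=\frac1{1+d}\quad(d\le1/3),\qquad j(d)=\frac{3-\sqrt{1+1/d}}{4d}\quad(d\ge1/3).\tag{4}$$

Take a tolerance $\epsilon>0$ and tuning constants $\eta\in(0,1)$ and $M\ge1$. Put $m=\lceil2M\sigma^2/\epsilon^2\rceil$. Divide the series into as many consecutive periods of length $\lceil(1+2\eta)m\rceil$ as it contains, say $N$. Let $T_i$ be the sample ES of the first $m$ losses in period $i$. With $d_n=\epsilon^2L/(2\sigma^2\kappa)$, set

$$\Theta=\Big\{\theta:\ N^{-1}\sum_{i=1}^NH_{d_n}\big(\min\{|T_i-\theta|/\epsilon,\,2\}\big)<j(d_n)\Big\},\qquad \tilde\mu_p=\tfrac12(\inf\Theta+\sup\Theta).\tag{5}$$

If $\Theta$ is empty, put $\tilde\mu_p=0$.

## 3. MAIN RESULTS

Let $\alpha(k)$ be the supremum of $|P(A\cap A')-P(A)P(A')|$ over $A\in\sigma(Y_t,t\le0)$ and $A'\in\sigma(Y_t,t\ge k)$. Fix $\rho\in(0,1)$ and positive constants $C_0,C_1,c_1,\gamma,\sigma$. Let $\mathcal P$ be the class of stationary processes that satisfy the following conditions.

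(i) $\alpha(k)\le C_0\rho^k$ for all $k\ge1$.

(ii) $E|Y_t|^{2+\gamma}\le C_1$, and $F$ has a density that is at least $c_1$ on $[\nu_p-c_1,\nu_p+c_1]$.

(iii) $p^{-2}\sum_{k\in\mathbb Z}Cov\{(Y_0-\nu_p)_+,(Y_k-\nu_p)_+\}\le\sigma^2$.

The left side of (iii) is the asymptotic variance of the sample ES. For the lower bounds we need the class to be rich enough to reach $\sigma^2$:

(iv) Some distribution $F^*$ with a continuous density satisfies both inequalities in (ii) strictly and has $p^{-2}Var\{(Y-\nu_p)_+\}=\sigma^2$.

Condition (iv) concerns only the constants. For given $p$ and $\sigma$ it holds once $C_1$ is large and $c_1$ is small, and $F^*$ can then be taken smooth with bounded support.

Define the minimax error probability and the minimax error by

$$\mathcal E_n(\epsilon)=\inf_T\sup_{P\in\mathcal P}P(|T-\mu_p|>\epsilon),\qquad \mathcal R_n(\delta)=\inf\{\epsilon:\mathcal E_n(\epsilon)\le\delta\},$$

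where $T$ ranges over all estimators based on $Y_1,\dots,Y_n$.

**Theorem 1.** Suppose that $n\epsilon_n^2\to\infty$ and $d_n=\epsilon_n^2L/(2\sigma^2\kappa)\to d\in[0,\infty)$. For every $c<1$ there are $\eta$ and $M$ such that the estimator (5) with tolerance $\epsilon_n$ satisfies, for all large $n$,

$$\sup_{P\in\mathcal P}P(|\tilde\mu_p-\mu_p|>\epsilon_n)\le\exp\Big\{-c\,\frac{n\epsilon_n^2}{2\sigma^2}\,j(d)\Big\}.\tag{6}$$

Under condition (iv) this is optimal:

$$-\log\mathcal E_n(\epsilon_n)\sim\frac{n\epsilon_n^2}{2\sigma^2}\,j(d).\tag{7}$$

To express the result in terms of the confidence level, let $\delta_n\to0$ and put

$$s_n=\frac{\log(1/\delta_n)\,\log_2n}{n\log(1/\rho)}.$$

**Corollary 1.** Under condition (iv), if $s_n\to s<1/2$ then

$$\mathcal R_n(\delta_n)\sim\sigma\sqrt{\frac{2\log(1/\delta_n)}{n\,\chi(s)}},\qquad \chi(s)=\begin{cases}1-s,&0\le s\le1/4,\\ 8s(1-s)(1-2s),&1/4\le s<1/2.\end{cases}\tag{8}$$

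When $s=0$, (8) is the error suggested by the normal approximation, although the losses may have only $2+\gamma$ moments. Blocking arguments commonly divide the sample size by a power of $\log n$. Formula (8) shows that for $0<s\le1/4$ the true cost is a subtraction of about $\log(1/\delta)\log_2n/\kappa$ observations.

The effective sample size vanishes as $s$ approaches $1/2$. Beyond that point no estimator works.

**Theorem 2.** Under condition (iv), if $\liminf s_n>1/2$ then $\liminf\mathcal R_n(\delta_n)>0$.

The three regimes can be explained by the most misleading sample for two candidate values $\mu\pm\epsilon$. For $s\le1/4$ it looks throughout as if its ES were $\mu$. For $1/4<s<1/2$ its first half leans towards one candidate and its second half towards the other. For $s>1/2$ each half imitates one candidate exactly.

Let $\mathcal R_n^{\rm sym}(\delta)$ be defined like $\mathcal R_n(\delta)$, with $T$ restricted to symmetric estimators.

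**Theorem 3.** Under condition (iv) there is a $c>0$ such that, whenever $s_n\le1$ and $s_n\log n\to\infty$, we have $\mathcal R_n^{\rm sym}(\delta_n)\ge cs_n$ for all large $n$.

If also $s_n\to s<1/2$, then $\mathcal R_n(\delta_n)$ is of order $(s_n/\log n)^{1/2}$. Hence $\mathcal R_n^{\rm sym}/\mathcal R_n\to\infty$. For $0<s<1/2$, the error of (5) is of order $(\log n)^{-1/2}$, while the error of every symmetric estimator stays bounded away from zero.

The lower bounds do not depend on heavy tails or rough densities. The processes used to prove them are pairwise independent, and they satisfy (i) with the $\beta$-mixing coefficient in place of $\alpha(k)$. Their marginal density is a rescaling of the density of $F^*$ times a smooth bounded factor. The results therefore hold equally under geometric $\beta$-mixing. If $F^*$ is smooth with bounded support, they also hold for bounded losses with smooth marginal and bivariate densities.

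## 4. TUNING AND SCOPE

Given $\delta$, the tolerance in (5) should be slightly larger than the right side of (8). The role of the bandwidth is played by the block length $m$, which is a large multiple of $\sigma^2/\epsilon^2$. The constant $\eta$ governs the share of observations left out between blocks. A diagonal argument gives sequences $\eta_n\to0$ and $M_n\to\infty$ for which the factor $c$ in (6) tends to one.

The estimator uses $\sigma$ and $\rho$, and we do not address adaptation to them. All results are asymptotic, with $p$ fixed.

The proofs use the form of ES only through Lemma 1. The theorems therefore hold for any real parameter of the marginal distribution that has an estimator, and a class $\mathcal P$, for which the conclusions of Lemma 1 hold. The mean is an example, with $\sigma^2$ bounding the long-run variance of $Y_t$.

## APPENDIX: Technical Details

We first prove four lemmas. We write $F^m$ for the $m$-fold product of $F$, and inequalities between measures are meant setwise.

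**Lemma 1.** (a) For every $z>0$ and all sufficiently large $m$,

$$\sup_{P\in\mathcal P}P(\sqrt m\,|\hat\mu_{p,m}-\mu_p|\ge\sigma z)\le e^{-z^2/2}.$$

(b) Assume (iv) and let $\eta\in(0,1)$. There are a distribution $F$, a smooth bounded function $\psi$ with $\int\psi\,dF=0$ and $\int\psi^2dF=1$, and a $t_0>0$ with the following properties. Put $dF_t=(1+t\psi)dF$. For $|t|\le t_0$, every stationary pairwise independent process with marginal $F_t$ that satisfies (i) belongs to $\mathcal P$. Moreover,

$$\mu_p(F_t)-\mu_p(F_{-t})\ge2(1-\eta)\sigma t\qquad(0\le t\le t_0).$$

**Proof.** (a) Let $U(v)$ be the convex function minimized in (2), let $\hat\nu$ be a minimizer, and put $\bar S=m^{-1}\sum I(Y_t>\nu_p)$. Since $1-\bar S/p$ is a subgradient of $U$ at $\nu_p$,

$$0\le U(\nu_p)-\hat\mu_{p,m}\le|\hat\nu-\nu_p|\,|1-\bar S/p|.$$

By (i), averages of indicators have variance $O(m^{-1})$. Chebyshev's inequality and (ii) then give $\bar S-p=O_p(m^{-1/2})$ and $\hat\nu-\nu_p=o_p(1)$, uniformly over $\mathcal P$. Therefore

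$$\sqrt m(\hat\mu_{p,m}-\mu_p)=m^{-1/2}\sum W_t+o_p(1),\qquad W_t=p^{-1}\{(Y_t-\nu_p)_+-E(Y_t-\nu_p)_+\}.$$

The moments of $W_t$ of order $2+\gamma$ are uniformly bounded.

Take any sequence of processes in $\mathcal P$ along which the left side of (iii) converges, say to $\sigma_*^2\le\sigma^2$. We use two standard bounds for variables separated by a lag with mixing coefficient $\alpha$ (Doukhan, 1994). The covariance is at most $8\alpha^{1-2/q}$ times the product of the $L^q$ norms, and it is at most $16\alpha$ for complex variables of modulus at most one.

The first bound, with $q=2+\gamma/2$, allows us to truncate $W_t$ at $m^{1/12}$ and recenter it with negligible effect. It also allows us to discard gaps of length $\lfloor m^{1/4}\rfloor$ between blocks of length $\lfloor m^{1/3}\rfloor$, and it shows that the variance of a block sum divided by its length tends to $\sigma_*^2$. By the second bound, the joint characteristic function of the block sums factorizes up to $16m\,\alpha(\lfloor m^{1/4}\rfloor)\to0$. Each block sum is $O(m^{5/12})=o(\sqrt m)$, so Lindeberg's theorem gives the limit $N(0,\sigma_*^2)$. The claim follows because $P\{|N(0,1)|\ge z\}<e^{-z^2/2}$.

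(b) Let $F$ be $F^*$ rescaled by a factor in $(1-\eta,1)$, close enough to one for (ii) to remain strict. The corresponding variable $W$ has standard deviation strictly between $(1-\eta)\sigma$ and $\sigma$. Choose a smooth, bounded, centered $\psi$ of unit norm with $\int W\psi\,dF>(1-\eta)\sigma$.

As $t\to0$, the quantile $\nu_p(F_t)$ tends to $\nu_p(F)$. Thus (ii) holds for small $t$, and so does (iii) under pairwise independence. Using $v=\nu_p(F_t)$ in (1) for both distributions gives

$$\mu_p(F_t)-\mu_p(F_{-t})\ge2tp^{-1}\int(y-v)_+\psi(y)\,dF(y).$$

The right side is $2t\{\int W\psi\,dF+o(1)\}$. □

**Lemma 2.** Formula (4) holds, and the minimum in (3) is attained at some $y\in[0,1)$. The function $d\,j(d)$ increases strictly from $0$ to $1/2$, and $j(d)=\chi(s)$ when $s=d\,j(d)$.

**Proof.** The case $d=0$ is immediate. For $d>0$ put $v=1+d+dy^2$. Then

$$\frac d2\{H_d(1-y)+H_d(1+y)\}=1-\frac1{v+4d(1+d)/v-4d}.$$

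Over $v\ge1+d$, the denominator is smallest at $v=1+d$ if $d\le1/3$. Otherwise it is smallest at $v=2\sqrt{d(1+d)}$, which is less than $1+2d$. This gives (4) and $y<1$.

For $d\le1/3$ we get $s=d/(1+d)$ and $j=1-s$. For $d\ge1/3$ we get $\sqrt{1+1/d}=3-4s$, so that $j=s/d=8s(1-s)(1-2s)$. □

The next two lemmas show that, under geometric mixing, a block event of probability $e^{-x}$ contributes $x/(1+xL/a)$ rather than $x$ to the exponent of a joint probability. Here $a$ is the mixing exponent per block. For a set $S$ of indices we write $A_S=\bigcap_{i\in S}A_i$ and $y(S)=\sum_{i\in S}y_i$.

**Lemma 3.** For each $\eta\in(0,1)$ there is an $\omega>0$ with the following property. Let $a>0$. Let $A_1,\dots,A_N$ be events such that

$$P(A_{S_1\cup S_2})\le P(A_{S_1})P(A_{S_2})+e^{-a(g+\eta)}\tag{A.1}$$

whenever $S_1$ lies to the left of $S_2$ with at least $g\ge0$ indices between them. If $P(A_i)\le e^{-x_i}$ with $0\le x_i\le\omega a$, then

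$$P(A_1\cap\dots\cap A_N)\le2^N\exp\Big\{-(1-\eta)\sum_{i=1}^N\frac{x_i}{1+x_i(\log_2N)/a}\Big\}.$$

**Proof.** Let $B$ be a large integer, $\omega=\eta2^{-B}$ and $\ell_k=2^{B(k+1)}$. Given weights $y_i\ge 0$, call a nonempty set $S$ *good* if

$$P(A_S)\le(2^{|S|}-1)e^{-y(S)}.$$

By (A.1), two good sets separated by at least $g$ indices have a good union provided that $a(g+\eta)\ge y(S_1\cup S_2)$. We call this merging.

Define $y_i^{(0)}=x_i$ and

$$y_i^{(k+1)}=y_i^{(k)}\{1-\ell_k^{-1}-B'y_i^{(k)}/a\},\qquad B'=(1+2/B)(B+2).\tag{A.2}$$

For large $B$ the factor in braces lies in $[1-1/B,1]$. We show by induction that every nonempty set contained in $\ell_k$ consecutive indices is good for the weights $y^{(k)}$. For $k=0$ the total weight is at most $\ell_0\omega a=\eta a$, so we may merge singletons one at a time.

Assume the claim for $k$, and write $y=y^{(k)}$ and $\ell=\ell_k$. Let $S$ be contained in $2^B\ell$ consecutive indices, and set $y_i=0$ outside $S$. Choose an integer $\tau$ uniformly modulo $2^B\ell$, and call the points of $\tau+\ell\mathbb Z$ cuts. The level of a cut $c$ is the largest $b\le B$ such that $2^b\ell$ divides $c-\tau$. At each cut of level $b$, delete the indices in $[c,c+g_c)$, where

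$$g_c=\big\lceil y\big([c-2^b\ell,\,c+2^b\ell)\big)/a\big\rceil.$$

Let $S'$ be what remains of $S$. Its nonempty parts between successive cuts are good by induction. We can merge them across the cuts of level $0,1,\dots,B-1$ in turn. At most two parts then remain, and they merge across a cut of level $B$. Hence, also when $S'$ is empty,

$$P(A_S)\le(2^{|S|}-1)e^{-y(S')}.\tag{A.3}$$

We now average the deleted weight over $\tau$. At level $b$ we have $g_c\le1+2^{b+1}\ell\omega\le2^b\ell/B$. So if a cut $c$ of level $b$ deletes $i$, the interval defining $g_c$ lies in

$$V_i=\{t:|t-i|\le(1+1/B)2^b\ell\}.$$

At most $1+y(V_i)/a$ positions $c$ can therefore delete $i$ at level $b$. Since $2y_iy_t\le y_i^2+y_t^2$,

$$\sum_iy_i\,y(V_i)\le(1+2/B)2^{b+1}\ell\sum_iy_i^2.$$

A given integer is a cut of level $b$ with probability $\pi_b=(2^{b+1}\ell)^{-1}$ for $b<B$, and $\pi_B=(2^B\ell)^{-1}$. Thus $\sum\pi_b=\ell^{-1}$ and $\sum\pi_b2^{b+1}\ell=B+2$. The expected deleted weight is at most $y(S)/\ell+B'\sum y_i^2/a$. For some $\tau$ we therefore have $y(S')\ge y^{(k+1)}(S)$, and (A.3) completes the induction.

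For $x_i>0$, taking reciprocals in (A.2) gives

$$1/y_i^{(k+1)}\le(1+2/\ell_k)/y_i^{(k)}+(1+2/B)^3B/a.$$

The least $k$ with $\ell_k\ge N$ satisfies $kB\le\log_2N$. For this $k$,

$$1/y_i^{(k)}\le\exp(2^{2-B})\,(1+2/B)^3\{1/x_i+(\log_2N)/a\}.$$

The lemma follows on taking $B$ large. □

**Lemma 4.** For each $\eta\in(0,1)$ there are $\omega>0$ and $n_0$, depending only on $\eta$, $C_0$ and $\kappa$, such that the following holds for $n\ge n_0$. Let $F$ be a distribution on $\mathbb R$, let $1\le m\le L^2$, and put $a=\kappa m$. Let $Q_1,Q_2$ be distributions on $\mathbb R^m$ with

$$Q_i\le e^{x_i}F^m,\qquad a/L^2\le x_i\le\omega a.$$

Then there is a stationary, pairwise independent process with marginal $F$ that satisfies (i) and has the following property. Take any two disjoint, possibly empty, intervals in $\{1,\dots,n\}$ of lengths $r_1m$ and $r_2m$. Let $G$ be the product measure that is $Q_i^{r_i}$ on the $i$-th interval and $F$ at every other site. Then the law of $(Y_1,\dots,Y_n)$ is at least $e^{-u}G$, where

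$$u=(1+\eta)\sum_{i=1}^2\frac{r_ix_i}{1+x_iL/a}+\frac n{L^3}.\tag{A.4}$$

**Proof.** Put $\zeta=\eta/10$, $r_0=\lceil n^\zeta\rceil$ and $K=\lceil L^3\rceil$. We take $\omega$ small in terms of $\zeta$, and then $n$ large. The definitions below are made for each type $i=1,2$, and we drop the subscript. Let $q\le e^x$ be the density of $Q$ with respect to $F^m$, and let

$$\lambda(r)=\frac1x+\frac{1-3\zeta}a\max\{\log_2(r/r_0),0\},\qquad\phi(r)=\frac r{\lambda(r)}.$$

Because $x\le\omega a$, the function $\phi$ is increasing and concave on $[0,\infty)$, with one-sided derivatives at least $1/\{2\lambda(r)\}$.

*Step 1: tiles.* A tile is an interval of $\mathbb Z$ together with a type. It consists of $r$ consecutive blocks of $m$ sites, where $r_0\le r\le n/m$, and it may start at any integer. Put

$$\xi=\frac{1-2\zeta}{a\lambda(r)},\qquad\text{so that}\qquad\frac1{4L^2}\le\xi\le\omega.$$

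Divide the tile into $K$ consecutive segments, each of $\lfloor r/K\rfloor$ or $\lceil r/K\rceil$ blocks. The *windows* of the tile are its first segment, its last segment, and all unions of $k_0=\lceil\xi K\rceil+1$ consecutive segments. We call the last kind long.

A long window has at least $\xi r$ blocks. Any $g=(k_0+2)\lceil r/K\rceil m$ consecutive sites of the tile contain a long window. Since $\xi K\to\infty$ and $r/K\to\infty$,

$$\kappa g=\{1+o(1)\}\,a\xi r\le(1-\zeta)\phi(r).\tag{A.5}$$

Let $\Pi_W$ denote integration of the coordinates in $W$ with respect to $F$. These operators are commuting projections. Give the tile the signed density

$$D=e^{-\phi(r)}\prod_W(1-\Pi_W)\,q^{\otimes r},$$

where the product is over its windows. Then $\Pi_WD=0$ for every window $W$.

Expanding the product gives at most $2^{K+2}$ terms. The leading term is $e^{-\phi(r)}q^{\otimes r}$. Every other term is $\pm e^{-\phi(r)}$ times the product of $q$ over the blocks outside some nonempty union of windows. In particular, the $L^1$ norm of $D$ is at most $2^{K+2}e^{-\phi(r)}$.

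*Step 2: a margin.* Remove a nonempty union of windows from a tile. Suppose the remaining blocks form maximal runs of lengths $l_1,l_2,\dots$. We claim that

$$\phi(r)-\sum_k\phi(l_k)\ge n^{\zeta/2}.\tag{A.6}$$

If there is at most one run, a whole segment has been removed. The left side is then at least $\lfloor r/K\rfloor/\{2\lambda(r)\}$, which suffices because $1/\lambda(r)\ge\kappa/(2L^2)$.

Suppose there are $t+1\ge2$ runs. A long window lies between any two successive runs. So $t\xi\le1$, and the total length of the runs is at most $(1-v)r$, where $v=\min(t\xi,1/2)$. We have

$$\xi\log_2\frac{t+1}{1-v}\le(1+\zeta/2)v.$$

When $v=t\xi$, this follows from $\log_2(t+1)\le t$, $-\log_2(1-v)\le2v$ and $\xi\le\zeta/4$. When $v=1/2$, it follows from $t\le1/\xi$ and the smallness of $\xi$. Since $(1-3\zeta)/a\le(1-\zeta)\xi\lambda(r)$, we obtain

$$\lambda\Big(\frac{(1-v)r}{t+1}\Big)\ge\lambda(r)\{1-(1-\zeta/2)v\}.$$

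Concavity and monotonicity now give

$$\sum_k\phi(l_k)\le(t+1)\,\phi\Big(\frac{(1-v)r}{t+1}\Big)\le\phi(r)\,\frac{1-v}{1-(1-\zeta/2)v}\le\phi(r)(1-\zeta v/2).$$

As $v\ge\xi$, this proves (A.6).

*Step 3: positivity.* A word $z$ is a real vector indexed by a finite interval. Let $Z(z)$ be the sum, over all collections of disjoint tiles inside that interval, of the product of their densities. The empty collection contributes one, so $Z=1$ for words of length zero or one. For any split $z=z'z''$ into nonempty words,

$$Z(z)=Z(z')Z(z'')+\sum Z(z_{\rm left})D(z_{\rm tile})Z(z_{\rm right}).\tag{A.7}$$

The sum runs over the tiles that straddle the split, of which there are at most $2n^2$. We prove the following two statements together, by induction on the length of $z$:

(A) $Z(z)\ge(1-n^{-2})Z(z')Z(z'')\ge0$ for every split.

(B) $Z(z)\ge\frac12e^{-\phi(r)}q^{\otimes r}(z)$, for both types, if $z$ has length $rm\le n$.

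Words of length one cause no difficulty. For a longer word, choose the split that maximizes $Z(z')Z(z'')$ and call the maximum $\Lambda$. By (A) for shorter words, any factorization of $z$ into between $2$ and $n+2$ nonempty words has a product of $Z$-values at most $(1-n^{-2})^{-n}\Lambda\le2\Lambda$.

Use this split in (A.7) and expand each $D$. The leading terms are nonnegative. In any other term, apply (B) to each of the at most $K$ runs, and treat each site in the removed windows as a word of length one. By (A.6), the term has absolute value at most $2^K\exp(-n^{\zeta/2})\,2\Lambda$. The total of all such terms is at most

$$2n^2\,2^{K+2}\,2^K\exp(-n^{\zeta/2})\,2\Lambda\le n^{-2}\Lambda.$$

Thus $Z(z)$ is at least $(1-n^{-2})\Lambda$ plus the leading terms, which proves (A).

If $r\ge r_0$, the tile that fills $z$ straddles the split, and its leading term gives (B). If $r<r_0$, then (A) gives $Z(z)\ge1/2$, while $q^{\otimes r}\le e^{rx}=e^{\phi(r)}$. This proves (B).

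*Step 4: the process.* Every tile integrates to zero, so $Z$ is a probability density with respect to the product of copies of $F$ on each finite interval.

Let $V$ be a finite set of sites, and integrate out the other coordinates. A collection contributes zero if one of its tiles has a window disjoint from $V$. In particular, only tiles that meet $V$ contribute. The marginal on $V$ is therefore the same for all intervals containing the $n$-neighborhood of $V$. These marginals are consistent and translation invariant, so they define a stationary process.

Each tile has three disjoint windows. Hence no tile contributes when $|V|\le2$, and the process is pairwise independent with marginal $F$.

*Step 5: mixing.* Fix $k\ge1$. Apply (A.7) on a large interval, with the split between $\lfloor k/2\rfloor$ and $\lfloor k/2\rfloor+1$, and integrate out the sites $1,\dots,k-1$. Consider a straddling tile with $g<k$. If it covers all these sites, they contain one of its long windows. Otherwise one of its ends lies among them, and so does the whole end segment, which has length at most $g/4$. In both cases the tile contributes zero.

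For the remaining tiles $g\ge k$, so (A.5) gives $e^{-\phi(r)}\le e^{-\zeta\phi(r_0)}\rho^k$. The other factors in (A.7) are probability densities. The joint law of the past and the future therefore differs from a product of two probability measures, in total variation norm, by at most

$$\Delta_k=2n^2\,2^{K+2}\exp\{-\zeta\kappa r_0/(2L^2)\}\,\rho^k.$$

It follows that it differs from the product of its own marginals by at most $3\Delta_k\le C_0\rho^k$. This holds for any finite number of coordinates on each side, which proves (i), and the same bound for the $\beta$-mixing coefficient.

*Step 6: domination.* Work on the interval $[1-n,2n]$. Use (A) to separate the two outer parts, the two given intervals and the remaining single sites. Then apply (B) and integrate out the outer parts. The law of $(Y_1,\dots,Y_n)$ is at least

$$\tfrac18\exp\{-\phi_1(r_1)-\phi_2(r_2)\}\,G.$$

If $rm\ge n/L^4$, then $\log_2(r/r_0)\ge(1-2\zeta)L$. Hence $\lambda(r)\ge(1-5\zeta)(1/x+L/a)$ and $\phi(r)\le(1+\eta)rx/(1+xL/a)$. If $rm<n/L^4$, then $\phi(r)\le rx\le\omega\kappa n/L^4$. This proves (A.4). □

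### Proof of Theorem 1

*Upper bound.* Write $\epsilon=\epsilon_n$. Note that $\epsilon\to0$, $m\to\infty$ and $N\to\infty$.

Suppose $|\theta_1-\theta_2|\ge2\epsilon$. For each $i$, the two numbers $\min\{|T_i-\theta_1|/\epsilon,2\}$ and $\min\{|T_i-\theta_2|/\epsilon,2\}$ sum to at least $2$. By (3) and monotonicity, their $H_{d_n}$-values sum to at least $2j(d_n)$. So $\theta_1$ and $\theta_2$ cannot both lie in $\Theta$. Consequently $|\tilde\mu_p-\mu_p|\le\epsilon$ whenever $\mu_p\in\Theta$.

Round $\min\{|T_i-\mu_p|/\epsilon,2\}$ down to a multiple $w_i$ of $\eta$. The function $H_{d_n}$ is 4-Lipschitz on $[0,2]$, so $\mu_p\notin\Theta$ implies

$$\sum_iH_{d_n}(w_i)\ge N\{j(d_n)-4\eta\}.\tag{A.8}$$

There are at most $(1+2/\eta)^N$ possible vectors $(w_i)$. Fix one that satisfies (A.8), and let $A_i=\{|T_i-\mu_p|\ge w_i\epsilon\}$.

Lemma 1(a) is needed at only finitely many values of $z$. For large $n$ it gives $P(A_i)\le e^{-x_i}$ with $x_i=Mw_i^2$, uniformly over $\mathcal P$. Two groups of blocks with $g$ periods between them are at a lag of at least $(g+2\eta)m$. So (A.1) holds with $a=\kappa m$ for large $n$. Also $x_i\le4M\le\omega a$ and $M(\log_2N)/a\le d_n$. Lemma 3 and a union bound give

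$$P(\mu_p\notin\Theta)\le(2+4/\eta)^N\exp\big[-(1-\eta)MN\{j(d_n)-4\eta\}\big].$$

Since $MN\sim n\epsilon^2/\{2\sigma^2(1+2\eta)\}$, we obtain (6) by taking $\eta$ small and then $M$ large.

*Lower bound.* Suppose two processes in $\mathcal P$ have values of $\mu_p$ more than $2\epsilon$ apart, and both sample laws are at least $e^{-u}G$ for a common probability measure $G$. The two events on which an estimator succeeds are disjoint, so one of them has $G$-probability at most $1/2$. Hence

$$\mathcal E_n(\epsilon)\ge e^{-u}/2.\tag{A.9}$$

Fix $\eta<1/2$, take $F_t$ from Lemma 1(b), and let $t=\epsilon_n/\{(1-2\eta)\sigma\}$. For large $n$, the values $\mu_p(F_t)$ and $\mu_p(F_{-t})$ are more than $2\epsilon_n$ apart.

Let $|y|\le1$, and let $m$ be such that $mt^2\to\infty$. Under $F_{yt}^m$, the variable $\log(dF_{yt}^m/dF_{\pm t}^m)$ has mean $mt^2\{(1\mp y)^2+o(1)\}/2$ and variance $O(mt^2)$. With probability tending to one, both variables are therefore at most their respective bounds $mt^2\{(1\mp y)^2+\eta\}/2$. Let $Q(y)$ be $F_{yt}^m$ conditioned on this event. For large $n$,

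$$Q(y)\le\exp\big[mt^2\{(1\mp y)^2+2\eta\}/2\big]\,F_{\pm t}^m.\tag{A.10}$$

If $d=0$, take $m=n$, $y=0$ and independent observations from $F_{\pm t}$. Then (A.9) holds with $u=(1+2\eta)nt^2/2$.

If $d>0$, then $t^2L/(2\kappa)\to d'=d/(1-2\eta)^2$. Take $m=\lfloor L^2\rfloor$ and let $y$ be the minimizer in Lemma 2. Apply Lemma 4 to each of the marginals $F_t$ and $F_{-t}$, with $Q_1=Q(y)$, $Q_2=Q(-y)$ and the exponents $x_i$ given by (A.10). The ratios $x_i/a$ are of exact order $1/L$, as the lemma permits. Both resulting processes belong to $\mathcal P$.

Put $r=\lfloor n/(2m)\rfloor$ and

$$G=Q(y)^r\otimes Q(-y)^r\otimes F^{\,n-2rm}.$$

On the fewer than $2m$ leftover sites we use $F_{\pm t}\ge F/2$. With $v_\pm=(1\pm y)^2+2\eta$, both sample laws are at least $e^{-u}G$, where

$$u=\{1+\eta+o(1)\}\,\frac{nt^2}2\cdot\frac12\Big(\frac{v_-}{1+d'v_-}+\frac{v_+}{1+d'v_+}\Big).$$

In both cases, (A.9) and the limit $\eta\to0$ give

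$$\limsup_{n\to\infty}\frac{-\log\mathcal E_n(\epsilon_n)}{n\epsilon_n^2/(2\sigma^2)}\le j(d).$$

Together with (6), this proves (7). □

### Proof of Corollary 1

Let $d$ solve $d\,j(d)=s$, so that $j(d)=\chi(s)$ by Lemma 2. For $c>0$ put

$$\epsilon_n^2=\frac{2c\,\sigma^2\log(1/\delta_n)}{n\,j(d)}.$$

Then $n\epsilon_n^2\to\infty$ and $d_n\to cd$. By Theorem 1,

$$\frac{-\log\mathcal E_n(\epsilon_n)}{\log(1/\delta_n)}\to\frac{c\,j(cd)}{j(d)}.$$

This limit exceeds one if $c>1$ and is less than one if $c<1$. For $d>0$ this follows from Lemma 2, and for $d=0$ the limit is $c$. Since $\mathcal E_n$ is nonincreasing, (8) follows. □

### Proof of Theorem 2

Choose $\eta\in(0,1)$ with $(1+\eta)/2<\liminf s_n$, and let $\omega$ be given by Lemma 4. Take the family $F_t$ from Lemma 1(b), with the constant there equal to $1/2$. Fix $t\in(0,t_0]$ so small that

$$F_{t'}\le e^{\omega\kappa}F_{t''}\qquad\text{for all }|t'|,|t''|\le t.\tag{A.11}$$

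Apply Lemma 4 with $m=1$, marginal $F_{\pm t}$, $Q_1=Q_2=F_{\mp t}$ and $x_1=x_2=\omega\kappa$. Let

$$G=F_t^{\lceil n/2\rceil}\otimes F_{-t}^{\lfloor n/2\rfloor}.$$

For each sign, $G$ differs from the product of the marginals on a single interval of at most $\lceil n/2\rceil$ sites. Since $x/(1+xL/a)\le\kappa/L$, both sample laws are at least $e^{-u}G$ with $u=\{1+\eta+o(1)\}\kappa n/(2L)$.

The two values of $\mu_p$ differ by at least $\sigma t$, and $\log(1/\delta_n)=s_n\kappa n/L$. Thus (A.9) gives $\mathcal E_n(\sigma t/3)>\delta_n$ for large $n$. □

### Proof of Theorem 3

Use Lemmas 1(b) and 4 with $\eta=1/2$, and fix $t$ as in (A.11). Put $\pi=s_n/8$ and $\tau=\pi t/(1-\pi)\le t$. Then

$$(1-\pi)F_{\pm\tau}+\pi F_{\mp t}=F.\tag{A.12}$$

Let $P_\pm\in\mathcal P$ be given by Lemma 4 with $m=1$, marginal $F_{\pm\tau}$, $Q_1=Q_2=F_{\mp t}$ and $x_1=x_2=\omega\kappa$.

For $k\le4\pi n$ we have $(3/2)k\kappa/L\le(3/4)\log(1/\delta_n)$. Also $n/L^3=o\{\log(1/\delta_n)\}$, because $s_nL\to\infty$. For large $n$ and all such $k$, the sample law under $P_\pm$ is therefore at least

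$$\delta_n^{4/5}\,F_{\mp t}^k\otimes F_{\pm\tau}^{\,n-k}.$$

Now let $k$ be binomial with parameters $n$ and $\pi$. It exceeds $4\pi n$ with probability at most $1/4$. By (A.12), the average over $k$ of the product measures above agrees with $F^n$ on events that are invariant under permutations. For every such event $A$,

$$P_\pm(A)\ge\delta_n^{4/5}\{F^n(A)-1/4\}.$$

The two values of $\mu_p$ differ by at least $\sigma\tau\ge\sigma ts_n/8$. For a symmetric estimator and the tolerance $\sigma ts_n/20$, both failure events are invariant under permutations, and one of them has $F^n$-probability at least $1/2$. Its probability under the corresponding process is at least $\delta_n^{4/5}/4$, which exceeds $\delta_n$ for large $n$. The theorem follows with $c=\sigma t/20$. □
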